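# Provable Welfare Improvement by User Reweighting in Recommender Systems with Competing Content Creators

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation platform can steer competing creators by reweighting the rewards attached to its users. Yao et al. (2024a) stated that a simple multiplicative update improves user welfare when users are uniform on an orthogonal basis and creators are numerous. We show that this statement fails, and we prove a replacement for every finite user population, continuous relevance function and family of compact strategy sets. As in their proof, creators are paid for traffic and matched by a softmax over all content.

Our update uses one extra epoch at slightly lower temperatures. It raises welfare, averaged over the probed temperatures, by a Kullback–Leibler term, up to an explicit error that vanishes for many creators with small regret. For semialgebraic instances and almost every weight vector, small updates follow the gradient of the best large-market equilibrium welfare at the original temperature. If that gradient is nonzero and equilibrium welfare is single-valued, they improve every equilibrium of a sufficiently replicated finite market. Single-valuedness holds for almost every choice of per-user temperatures.

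When each user's relevance takes two values, a second rule converges geometrically to first-best welfare, up to a finite-market error. With three values, optimizing large-market welfare over the weights is NP-hard.

## 1. Introduction

The content available on a platform depends on how the platform pays its creators. Paying more for the attention of some users shifts production toward them. Choosing these weights is a bi-level problem, and the platform usually does not know what each creator is able to produce.

Yao et al. (2024a) proposed the update

$$w_j'=w_j\,e^{-\eta\bar\pi_j},\tag{1}$$

where $\bar\pi_j$ is the current expected utility of user $j$. Their Theorem 2 states that (1) improves welfare for small $\eta$, many creators, dot-product relevance and users uniform on an orthogonal basis. Its derivation is approximate and omits the constraints on the strategies. It gives neither the size of the gain nor a convergence guarantee.

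In this study we identify the term missing from (1). It is the response of each user's softmax normalizer to one particular change of temperatures, and a single experiment measures it for all users at once. Our contributions are as follows. The positive results assume traffic rewards and softmax matching over all creators, unless stated otherwise.

1. We show that (1) can lower welfare under its own hypotheses, and that one observed equilibrium does not determine an improving direction (Proposition 1).
2. We give a corrected update with an explicit gain and a rate of approach to stationarity, for arbitrary instances and any low-regret responses. The guarantee concerns welfare averaged over the probed temperatures and has an explicit finite-market error (Theorem 1). For semialgebraic instances, almost all weights and small steps, we also obtain improvement at the original temperature (Theorem 2).
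3. We reach first-best welfare, up to a finite-market error, when relevance has two levels (Theorem 3). We prove NP-hardness when it has three (Theorem 4).

## 2. Related Work

Hron et al. (2023) studied equilibria of softmax exposure games, and Yao et al. (2023a) bounded the welfare loss from creator competition. Yao et al. (2023b) optimized welfare by redesigning the reward function. Yao et al. (2024b) tuned temperatures by implicit differentiation in a known game of production quantities. The closest work is Yao et al. (2024a), whose model and instruments we use. We know of no later proof of welfare improvement by reweighting in their game.

In general incentive design, Maheshwari et al. (2023) probe unknown followers in random directions. They assume a unique, Lipschitz equilibrium, and their rate depends on the dimension. Vasileiou et al. (2026) update incentives using the gradient of the social cost. Kleinberg and Oren (2011) showed that reweighting separate projects can make an optimal allocation of researchers an equilibrium. Theorem 3 is in that spirit, with overlapping audiences and unknown strategy sets.

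Several of our tools are borrowed. Reading a gradient from a free and a perturbed equilibrium is the idea of equilibrium propagation (Scellier and Bengio, 2017). Scellier et al. (2022) showed that an objective averaged over the perturbation strength improves under an implicit proximal step. Our potential is that of Eisenberg and Gale (1959). The entropy estimates and the contraction argument follow the analysis of market dynamics (Birnbaum et al., 2011; Cheung et al., 2013, 2018). What we add is a temperature change that acts as the perturbation for user welfare, an explicit update, and guarantees for finite games with many equilibria.

## 3. The Modeling of Content Creation Competition

An instance has the following components.

1. **Users and creators.** Users $x_1,\dots,x_m$ have probabilities $p_j>0$. Creator $i\in[n]$ chooses $s_i$ from a nonempty compact set $S_i\subset\mathbb R^d$.
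2. **Relevance.** Each function $\sigma_j=\sigma(\cdot,x_j)$ is continuous on $\bigcup_iS_i$, with values normalized to $[0,1]$.
3. **Matching.** At inverse temperatures $\tau_j>0$, user $j$ meets creator $i$ with probability $P_{ij}(s)\propto e^{\tau_j\sigma_j(s_i)}$. The default is $\tau=\theta$. A common temperature $\beta$ means $\theta_j=1/\beta$.
4. **User welfare.** User $j$ obtains $\bar\pi_j=\sum_iP_{ij}\sigma_j(s_i)$, and welfare is $W=\sum_jp_j\bar\pi_j$.
5. **Creator utility.** Creator $i$ earns $u_i=\sum_jw_jP_{ij}$, where $w$ lies in the open probability simplex $\Delta$. The choice $w=p$ means no intervention.

This is the case of traffic rewards and $K=n$ used in the proof of Yao et al. (2024a). Our $w_j$ is their $p_jw(x_j)$, normalized.

Let $\mathcal P$ be the set of tuples $\mu=(\mu_i)$ of probability measures on the sets $S_i$. It is compact and convex and contains the pure profiles. Define

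$$Z_j(\mu,\tau_j)=\frac1n\sum_i\int e^{\tau_j\sigma_j}\,d\mu_i,\qquad \ell_j=\log Z_j,\qquad \bar\pi_j=\frac{\partial\ell_j}{\partial\tau_j}\in[0,1].$$

This extends $\bar\pi_j$ and $W$ to $\mathcal P$. Each $\ell_j$ is concave in $\mu$ and convex in $\tau_j$. A *replica* of the market has equally many copies of each creator. We identify its profiles with points of $\mathcal P$ through the empirical distributions of the copies.

A *large-market equilibrium* is a $\mu\in\mathcal P$ in which each $\mu_i$ is supported on the maximizers over $S_i$ of $\sum_jw_je^{\tau_j\sigma_j}/Z_j(\mu)$. Equivalently,

$$\sum_jw_jZ_j(\mu')/Z_j(\mu)\le1\quad\text{for all }\mu'\in\mathcal P.$$

This is the optimality condition for maximizing $\sum_jw_j\ell_j$. By strict concavity of the logarithm, all such equilibria have the same vector $Z$.

**Definition 1.** A *response* is a probability distribution $\nu$ on $\mathcal P$. It is *$\delta$-stable* if

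$$\mathbb E_{\mu\sim\nu}\sum_jw_j\frac{Z_j(\mu')}{Z_j(\mu)}\le e^\delta\quad\text{for all }\mu'\in\mathcal P.$$

We write $L_j(\nu)$, $\bar\pi_j(\nu)$ and $W(\nu)$ for the expectations of $\ell_j$, $\bar\pi_j$ and $W$.

Large-market equilibria are $0$-stable. The *regret* of a distribution on pure profiles is $\sum_i\max_{z\in S_i}\mathbb E[u_i(z,s_{-i})-u_i(s)]$. Mixed Nash equilibria, which exist by Glicksberg (1952), have regret zero. The empirical play of no-regret learners over a long epoch has small regret.

**Lemma 1.**

(a) A response with regret at most $\xi\ge0$ is $\delta$-stable with $\delta=\xi+e^{\max_j\tau_j}/n$.

(b) If all $S_i$ coincide and $n\min_jw_j>1$, every pure Nash equilibrium is $\delta$-stable with $\delta=1/(n\min_jw_j-1)$, at any temperatures.

(c) If relevance takes values in $\{0,1\}$ and the temperature is common, (a) also holds for the engagement reward $u_i=\sum_jw_j\sigma_j(s_i)P_{ij}$.

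Creators who search only locally are covered when all the responses being compared stay in fixed compact sets $S_i^0$ and have small regret within them. One then replaces $S_i$ by $S_i^0$. We make no claim about jumps between unrelated local equilibria.

## 4. Intervention Mechanism Design

### 4.1 The Necessity of a Correction

A local Nash equilibrium is a profile at which no creator gains from a sufficiently small deviation.

**Proposition 1.** Let users be uniform on $\{e_1,e_2\}\subset\mathbb R^2$, with dot-product relevance and common temperature $\beta$.

(a) Let every $S_i$ be the unit disc or its nonnegative quadrant. For all small $\beta$ and all large even $n$, there is a $C^1$ branch of local Nash equilibria indexed by $w_1/w_2\in[1/2,3]$. On this branch, update (1) applied at $w_1/w_2=2$ strictly lowers $W$ for all small $\eta>0$.

(b) For every $\beta$, there are two families of strategy sets with a common large-market equilibrium at $w=p$, at which equilibrium welfare has nonzero derivatives of opposite signs with respect to $w$.

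Part (a) rules out (1). Part (b) shows that any rule which finds an improving direction in general needs more than one observed equilibrium.

### 4.2 Platform's Intervention Mechanisms

Let $\mathcal G(w,t)$ be the game with weights $w$ and inverse temperatures

$$\tau_j=\theta_j+t\,p_j/w_j .$$

In the terminology of Yao et al. (2024a), $t=0$ is User Importance Reweighting, and $t>0$ adds a particular Soft Matching Truncation. We call the latter a *probe*. For real $t$, put

$$\Psi(\mu;w,t)=\sum_jw_j\,\ell_j(\mu,\theta_j+tp_j/w_j),\qquad F(w,t)=\max_{\mu\in\mathcal P}\Psi(\mu;w,t).$$

Let $\mathcal M(w,t)$ be the set of maximizers, that is, of large-market equilibria. The probe is chosen so that

$$\partial_t\Psi=\sum_jp_j\bar\pi_j=W .$$

Thus welfare is a derivative of the potential that the creators collectively maximize.

### 4.3 Welfare Optimization through Probed Reweighting

Fix $\eta>0$ and $\kappa\in(0,1)$, and let $\Delta_\kappa=\{w\in\Delta:w_j\ge\kappa p_j\text{ for all }j\}$.

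> **Algorithm 1 (Probed Reweighting).** Start from $w^0\in\Delta_\kappa$. In each round, with current weights $w$:
>
> 1. Observe a response $\nu^0$ in $\mathcal G(w,0)$.
> 2. Observe a response $\nu^\eta$ in $\mathcal G(w,\eta)$.
> 3. Set $g_j=-\eta\,\dfrac{p_j}{w_j}\,\bar\pi_j(\nu^\eta)+L_j(\nu^\eta)-L_j(\nu^0)$.
> 4. Set $w_j'=\max\{\kappa p_j,\;c\,w_je^{g_j}\}$, with $c>0$ chosen so that $\sum_jw_j'=1$.

Each statistic is evaluated at the temperatures of its own epoch. The first term of $g_j$ has the form of (1). The rest is the change in the logarithm of the softmax normalizer, which the recommender already computes. The algorithm needs no knowledge of the sets $S_i$.

Suppose that the platform draws $t$ uniformly from $[0,\eta]$ and the creators respond with $\nu_{w,t}$. The expected welfare is

$$\overline W(w)=\frac1\eta\int_0^\eta W(\nu_{w,t})\,dt .$$

The selection of responses is arbitrary, provided that the integrand is measurable.

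**Theorem 1.** Consider any instance, any $\eta>0$ and any $T\ge1$. Suppose that the responses in Algorithm 1 and in $\overline W$ are $\delta$-stable. In particular, if they have regret at most $\xi$, one may take $\delta=\xi+e^{\max_j\theta_j+\eta/\kappa}/n$. Then

$$\overline W(w^T)\ \ge\ \overline W(w^0)+\frac1\eta\sum_{k<T}\mathrm{KL}(w^k\|w^{k+1})-\frac{2T\delta}{\eta}-2\sqrt{\frac{2\delta}{\eta}},$$

and

$$\min_{k<T}\mathrm{KL}(w^k\|w^{k+1})\le\frac\eta T+2\delta .$$

If $\delta=0$, then $\overline W$ does not depend on the selection and is differentiable almost everywhere. At each point of differentiability, $g/\eta$ is its gradient along the simplex, and $w'=w$ exactly when $w$ is first-order stationary for maximizing $\overline W$ on $\Delta_\kappa$.

The theorem needs no smoothness, no uniqueness of equilibrium and no small step size. The number of users does not appear in the bounds.

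The objective $\overline W$ includes the effect of the probe, whose temperatures depend on $w$. Our next theorem returns to the original temperatures. The large-market form of the bi-level objective of Yao et al. (2024a) is

$$W^+(w)=\max_{\mu\in\mathcal M(w,0)}W(\mu).$$

We say that welfare is *single-valued* at $w$ if $W$ is constant on $\mathcal M(w,0)$. An instance is *semialgebraic* if all $S_i$ and $\sigma_j$ are. This covers dot-product and truncated-distance relevance on balls, polytopes and finite catalogs.

**Theorem 2.** For every semialgebraic instance there is a relatively closed null set $N\subset\Delta$ outside which $W^+$ is $C^1$ and the following hold. Let $w\notin N$ satisfy $w_j>\kappa p_j$ for all $j$, and put $V=\operatorname{Var}_{j\sim w}(\partial_jW^+(w))$.

(a) If Algorithm 1 observes large-market equilibria, then, uniformly over their choice,
$$W^+(w')=W^+(w)+\eta V+o(\eta)\qquad(\eta\to0).$$

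(b) Suppose that $V>0$ and that welfare is single-valued near $w$. For every sufficiently small $\eta$ there is $\delta_0>0$ such that
$$W(\nu')\ge W(\nu^0)+\eta V/2$$
whenever $\nu^0$, $\nu^\eta$ and the response $\nu'$ in $\mathcal G(w',0)$ are $\delta_0$-stable. In particular, this holds for all Nash equilibria of all sufficiently large replicas.

(c) Fix the $S_i$ and $\sigma_j$. For almost every $\theta\in(0,\infty)^m$, the vector $(\bar\pi_j)$ is constant on $\mathcal M(v,0)$ for every $v\in\Delta$.

The quantity $V$ is unaffected by adding a constant to all partial derivatives, and it vanishes only at stationary points. Part (b) has the form of the conclusion sought by Yao et al. (2024a), with a quantified gain and for general populations.

By (c), an arbitrarily small random perturbation of the temperatures, drawn once from a density, makes welfare single-valued almost surely. For dot-product relevance, rescaling $x_j$ changes the matching in the same way as rescaling $\theta_j$. Single-valuedness therefore also holds at a common temperature for almost all lengths of the user embeddings.

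## 5. Global Welfare Optimization

We now fix a common temperature $\beta$ and ask when reweighting reaches a global optimum. Suppose that each $\sigma_j$ takes values in a set $\{a_j,b_j\}$ with $a_j<b_j$, so that each user either likes an item or does not. Audiences may overlap arbitrarily. Put $\gamma_j=(b_j-a_j)/(e^{-a_j/\beta}-e^{-b_j/\beta})$. After observing a response $\nu$ in $\mathcal G(w,0)$, update

$$w_j'\ \propto\ \sqrt{w_j\,p_j\,\gamma_j\,e^{-L_j(\nu)}}.\tag{2}$$

This rule uses no probe. Let $\mathrm{OPT}=\max_{\mathcal P}W$, which is at least the welfare of every pure profile.

**Theorem 3.** Suppose that relevance has two levels. Run (2) from uniform weights, and suppose that all responses are $\delta$-stable. Then the response $\nu^T$ to $w^T$ satisfies

$$\mathrm{OPT}-W(\nu^T)\le(1+\beta)\left(e^\delta-1+e^{1/\beta}\sqrt{\frac{2^{-T}\log m+\delta}{2}}\right).$$

For regret at most $\xi$, one may take $\delta=\xi+e^{1/\beta}/n$. For $\{0,1\}$ relevance, the same holds under the engagement reward.

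A third relevance level changes the picture.

**Theorem 4.** It is NP-hard to approximate $\sup_{w\in\Delta}W^+(w)$ within additive error $m^{-2}$. This holds for uniform users, a common finite catalog and three relevance levels, with the scores $e^{\sigma_j(s)/\beta}$ given as integers.

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can therefore optimize $W^+$ to this accuracy on general instances.

## 6. Conclusion

One temperature probe supplies the term missing from multiplicative user reweighting. It yields welfare guarantees for general populations in large markets with low-regret creators. Two-level relevance admits geometric convergence to the first best, while three-level relevance makes global optimization hard.

Top-$K$ truncation with $K<n$, engagement rewards for general relevance, and small markets remain open. We have not evaluated the rules experimentally.

## References

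- B. Birnbaum, N. Devanur, L. Xiao (2011). Distributed algorithms via gradient descent for Fisher markets. *EC*.
- Y. K. Cheung, R. Cole, N. Devanur (2013). Tatonnement beyond gross substitutes? Gradient descent to the rescue. *STOC*.
- Y. K. Cheung, R. Cole, Y. Tao (2018). Dynamics of distributed updating in Fisher markets. *EC*.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- E. Eisenberg, D. Gale (1959). Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Statist.* 30.
- I. Glicksberg (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS* 3.
- J. Hron, K. Krauth, M. Jordan, N. Kilbertus, S. Dean (2023). Modeling content creator incentives on algorithm-curated platforms. *ICLR*.
- J. Kleinberg, S. Oren (2011). Mechanisms for (mis)allocating scientific credit. *STOC*.
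- C. Maheshwari, J. Cheng, S. Sastry, L. Ratliff, E. Mazumdar (2023). Follower agnostic learning in Stackelberg games. arXiv:2302.01421.
- B. Scellier, Y. Bengio (2017). Equilibrium propagation. *Front. Comput. Neurosci.* 11.
- B. Scellier, S. Mishra, Y. Bengio, Y. Ollivier (2022). Agnostic physics-driven deep learning. arXiv:2205.15021.
- G. Vasileiou, L. Zhang, S. Zhang (2026). Incentive design without hypergradients: a social-gradient method. arXiv:2604.11346.
- A. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9.
- F. Yao et al. (2023a). How bad is top-$K$ recommendation under competing content creators? arXiv:2302.01971.
- F. Yao et al. (2023b). Rethinking incentives in recommender systems: are monotone rewards always beneficial? arXiv:2306.07893.
- F. Yao et al. (2024a). User welfare optimization in recommender systems with competing content creators. arXiv:2404.18319.
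- F. Yao et al. (2024b). Unveiling user satisfaction and creator productivity trade-offs in recommendation platforms. arXiv:2410.23683.

## Appendix A. Proof of Lemma 1

Write $A_j(z)=e^{\tau_j\sigma_j(z)}$ and $\rho=e^{\max_j\tau_j}/n$. Fix $\mu'\in\mathcal P$ and put $Q(s)=\sum_jw_jZ_j(\mu')/Z_j(s)$. Since $Z_j\ge1$,

$$P_{ij}(z,s_{-i})\ge\frac{A_j(z)}{nZ_j(s)+A_j(z)}\ge\frac{A_j(z)}{(1+\rho)\,nZ_j(s)}.\tag{3}$$

**(a)** Let creator $i$ deviate to $z\sim\mu_i'$, and sum over $i$. Since $\sum_iu_i=1$, we get $\mathbb EQ\le(1+\rho)(1+\xi)\le e^{\rho+\xi}$.

**(b)** Some creator earns at most $1/n$. Fix $z$ and put $y_j=A_j(z)/(nZ_j(s))$. By (3) and the equilibrium condition, $\sum_jw_jy_j/(1+y_j)\le1/n$. Hence $1/(1+y_j)\ge1-1/(n\min_kw_k)$ for every $j$, and so $\sum_jw_jy_j\le(1+\delta)/n$. Integrating against each $\mu_i'$ and summing gives $Q\le1+\delta\le e^\delta$.

**(c)** Here $\sigma_jA_j=\alpha(A_j-1)$ with $\alpha=e^{1/\beta}/(e^{1/\beta}-1)\ge1$. Put $R=\mathbb E\sum_jw_j/Z_j(s)\ge0$. The total expected payment is $\alpha(1-R)$. The deviations in (a) give

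$$\frac{\alpha(\mathbb EQ-R)}{1+\rho}\le\alpha(1-R)+\xi .$$

Thus again $\mathbb EQ\le(1+\rho)(1+\xi)$. ∎

## Appendix B. Proof of Proposition 1

**(a)** Write $\theta=1/\beta$, $\varepsilon=e^{-\theta}$, $n=2k$ and $r=w_1/w_2$. Place $k$ creators at $(\cos\phi,\sin\phi)$ and $k$ at $(\sin\psi,\cos\psi)$. Put

$$z_1=\cos\phi-\sin\psi,\qquad z_2=\cos\psi-\sin\phi,\qquad q_j=(1+e^{\theta z_j})^{-1}.$$

The gradient of $u_i$ has coordinates $\theta w_jP_{ij}(1-P_{ij})$. It is normal to the circle for all creators exactly when

$$r\tan\phi=\frac{q_2(1-q_2/k)}{(1-q_1)(1-(1-q_1)/k)},\qquad \frac{\tan\psi}{r}=\frac{q_1(1-q_1/k)}{(1-q_2)(1-(1-q_2)/k)}.$$

Set $(\phi,\psi)=\varepsilon(a,b)$ with $(a,b)\in[0,4]^2$, and let $\theta,k\to\infty$. Since $\theta\varepsilon\to0$, we have $q_j/\varepsilon\to1$ in $C^1$. Solving the left sides for $a$ and $b$ gives a fixed-point map that converges to $(1/r,r)$ in $C^1$ as a function of $(a,b,r)$. For large $\theta$ and $k$ it is a contraction of the square. Its unique fixed point is $C^1$ in $r$ and converges to $(1/r,r)$ in $C^1$. By symmetry, $a=b$ at $r=1$.

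For a creator in the first group, the second derivative of $u_i$ along the circle is $-\theta w_1P_{i1}(1-P_{i1})(1+O(\theta\varepsilon))<0$. The second group is analogous. Utility increases in both coordinates, so moving inside the disc does not help. The profile is therefore a local Nash equilibrium.

We have $\bar\pi_1=\cos\phi-q_1z_1$ and $\bar\pi_2=\cos\psi-q_2z_2$. Uniformly in $r$,

$$\frac{d(q_jz_j)}{dz_j}\sim-\theta\varepsilon,\qquad\frac{dz_1}{dr}\sim-\varepsilon,\qquad\frac{dz_2}{dr}\sim\frac{\varepsilon}{r^2},$$

while the cosines have derivatives $O(\varepsilon^2)$. Hence

$$\frac{d\bar\pi_1}{dr}\sim-\theta\varepsilon^2,\qquad\frac{d\bar\pi_2}{dr}\sim\frac{\theta\varepsilon^2}{r^2}.$$

The two utilities agree at $r=1$. At $r=2$ we therefore have $\bar\pi_1<\bar\pi_2$ and $dW/dr<0$. Update (1) increases $r$, and so lowers $W$.

**(b)** Let $E=e^{1/(2\beta)}$ and define $c$ by $E^c=(E+1)/2$. Take the items $A=(1/2,0)$, $B=(0,1/2)$ and $C=(c/2,c/2)$, and three equal groups of creators. In the first instance their strategy sets are $\{A,C\},\{A,C\},\{B\}$. In the second they are $\{A\},\{B,C\},\{B,C\}$.

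In the first instance, let $x\in[0,2/3]$ be the mass on $A$. Then

$$Z_1=1+(E-1)\left(\tfrac13+\tfrac x2\right),\qquad Z_2=1+(E-1)\left(\tfrac23-\tfrac x2\right).$$

The payoff of $A$ minus that of $C$ is a positive multiple of $w_1/Z_1-w_2/Z_2$. Near $w=p$, the equilibrium value of $x$ is therefore determined by $Z_1/Z_2=w_1/w_2$. It equals $1/3$ at $w=p$ and has positive derivative in $w_1$.

At $x=1/3$ we have $Z_1=Z_2$ and $\bar\pi_1=\bar\pi_2$, and $Z_1+Z_2$ does not depend on $x$. Hence

$$\frac{dW}{dx}=\frac{E-c(E+1)}{4Z_1}>0,$$

by strict convexity of $y\log y$ on $[1,E]$. The second instance is the mirror image, so its derivative has the opposite sign. The profile $(A,C,B)$ is a large-market equilibrium of both at $w=p$. ∎

## Appendix C. Proof of Theorem 1

**Two bounds on the potential.** Let $\nu$ be $\delta$-stable in $\mathcal G(w,t)$, with inverse temperatures $\tau$ and statistics $L,\bar\pi,W$. For $v\in\Delta$ and $\mu'\in\mathcal P$, Jensen's inequality gives

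$$\mathbb E_{\mu\sim\nu}\sum_jv_j\log\frac{w_jZ_j(\mu')}{v_jZ_j(\mu)}\le\log\mathbb E_{\mu\sim\nu}\sum_jw_j\frac{Z_j(\mu')}{Z_j(\mu)}\le\delta .$$

That is,

$$\sum_jv_j\ell_j(\mu',\tau_j)\le\langle v,L\rangle+\mathrm{KL}(v\|w)+\delta.\tag{4}$$

Taking $v=w$ shows that

$$F(w,t)-\delta\le\langle w,L\rangle\le F(w,t).\tag{5}$$

For the other direction, convexity of $\ell_j$ in $\tau_j$ gives, for every real $t'$,

$$\ell_j(\mu,\theta_j+t'p_j/v_j)\ge\ell_j(\mu,\tau_j)+\Big(\frac{t'p_j}{v_j}-\frac{tp_j}{w_j}\Big)\bar\pi_j(\mu).$$

Multiply by $v_j$, sum over $j$, take expectations and use (5). We obtain

$$F(v,t')\ge F(w,t)-\delta+\sum_j(v_j-w_j)\Big(L_j-\frac{tp_j}{w_j}\bar\pi_j\Big)+(t'-t)W.\tag{6}$$

Applying (6) to large-market equilibria shows that $F$ is jointly convex. Also, $F$ is nondecreasing and $1$-Lipschitz in $t$, because $\partial_t\Psi\in[0,1]$.

**One update.** Define

$$G_\eta(w)=\frac{F(w,\eta)-F(w,0)}{\eta}\in[0,1].$$

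At $t=0$ the temperatures do not depend on the weights. So (4) and (5), applied to $\nu^0$, give

$$F(v,0)\le F(w,0)+\langle v-w,L(\nu^0)\rangle+\mathrm{KL}(v\|w)+\delta .$$

Subtract this from (6), applied to $\nu^\eta$ with $t=t'=\eta$. For every $v\in\Delta$,

$$\eta\big(G_\eta(v)-G_\eta(w)\big)\ge\langle v-w,g\rangle-\mathrm{KL}(v\|w)-2\delta.\tag{7}$$

Put $h_j=g_j+\log c-\log(w_j'/w_j)$. Then $h_j\le0$, and $h_j<0$ only if $w_j'=\kappa p_j\le w_j$. These are the optimality conditions showing that $w'$ is the unique maximizer of the right side of (7) on $\Delta_\kappa$. They also give $\langle w'-w,h\rangle\ge0$, which reads

$$\langle w'-w,g\rangle\ge\mathrm{KL}(w'\|w)+\mathrm{KL}(w\|w').$$

Therefore

$$\eta\big(G_\eta(w')-G_\eta(w)\big)\ge\mathrm{KL}(w\|w')-2\delta.\tag{8}$$

**From the potential to welfare.** Fix $w$ and write $f=F(w,\cdot)$. For $b>0$, inequality (6) with $v=w$ gives

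$$\frac{f(t)-f(t-b)-\delta}{b}\le W(\nu_{w,t})\le\frac{f(t+b)-f(t)+\delta}{b}.$$

We have

$$\int_0^\eta\frac{f(t+b)-f(t)}b\,dt=\frac1b\int_0^b\big(f(\eta+y)-f(y)\big)\,dy\le f(\eta)-f(0)+\frac b2 .$$

Similarly, the integral of the backward quotient is at least $f(\eta)-f(0)-b/2$. Hence $|\overline W-G_\eta|\le b/(2\eta)+\delta/b$. Optimizing over $b$ gives

$$|\overline W(w)-G_\eta(w)|\le\sqrt{2\delta/\eta}.\tag{9}$$

Summing (8) and applying (9) at $w^0$ and $w^T$ proves the first bound of the theorem. Summing (8) and using $0\le G_\eta\le1$ proves the second. The stated value of $\delta$ comes from Lemma 1(a), since $p_j/w_j\le1/\kappa$.

If $\delta=0$, then $\overline W=G_\eta$. This is a difference of convex functions, so it is locally Lipschitz and differentiable almost everywhere. Since $\mathrm{KL}(v\|w)=O(\|v-w\|^2)$ near $w$, inequality (7) identifies $g/\eta$ with the gradient wherever it exists. Finally, $w$ maximizes the concave right side of (7) on $\Delta_\kappa$ exactly when $\langle v-w,g\rangle\le0$ for all $v\in\Delta_\kappa$. ∎

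## Appendix D. Proof of Theorem 2

"Definable" means first-order definable, with real parameters, in the real field with the exponential function. This structure is o-minimal (Wilkie, 1996). We use four standard consequences (van den Dries, 1998).

- **(O1)** A definable set either has nonempty interior or has null closure.
- **(O2)** A definable function on an open set is $C^1$ outside a relatively closed definable null set.
- **(O3)** A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
- **(O4)** A definable family of nonempty sets has a definable selection.

By Carathéodory's theorem, each $\mu_i$ can be replaced by a measure with at most $2m+1$ atoms without changing $(Z_j,\partial Z_j/\partial\tau_j)_j$ at given temperatures. Hence $F$, $W^+$ and the set of statistics of $\mathcal M(w,t)$ are definable, jointly with $\theta$.

**(a)** By (6) with $\delta=0$, every $\mu^\eta\in\mathcal M(w,\eta)$ satisfies

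$$W^+(w)\le G_\eta(w)\le W(\mu^\eta),$$

where the last term is evaluated in $\mathcal G(w,\eta)$. As $\eta\to0$, limit points of $\mu^\eta$ lie in $\mathcal M(w,0)$. Thus $G_\eta\to W^+$ pointwise.

By (O2), $W^+$ is $C^1$ on a definable open set $U$ of full measure. Fix a direction $e=e_j-e_m$. Let $d(w,\eta)$ be either the maximum or the minimum of $\langle e,g\rangle/\eta$ over all choices of the two equilibria. It is definable, so it has a limit $d(w,0)$ by (O3). By (7), $d(w,\eta)=\partial_eG_\eta(w)$ wherever this derivative exists. Since $G_\eta$ is locally Lipschitz, its increment along a segment in direction $e$ is the integral of $d(\cdot,\eta)$.

Suppose that $d(w,0)>\partial_eW^+(w)$ on a non-null subset of $U$. Then for some $\lambda>0$ the following definable set is non-null: the set of $w\in U$ admitting an $\eta_0>0$ with

$$d(w,\eta)>\partial_eW^+(w)+\lambda\quad\text{for all }0<\eta<\eta_0 .$$

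By (O1), (O4) and (O2), we can choose $\eta_0$ continuously on a nonempty open subset. A single $\eta_0$ then works on a small ball. Integrating along a segment from $w$ to $w+be$ in that ball, with $b>0$, gives

$$G_\eta(w+be)-G_\eta(w)\ge W^+(w+be)-W^+(w)+\lambda b .$$

Letting $\eta\to0$ yields a contradiction. The reverse inequality is excluded in the same way.

Let $N$ be the closure in $\Delta$ of the union of $\Delta\setminus U$ and these finitely many definable null sets. It is null by (O1). For $w\notin N$ we have, up to a multiple of the all-ones vector,

$$g=\eta\nabla W^+(w)+o(\eta),$$

uniformly over equilibria. For small $\eta$ the floor $\kappa p_j$ is inactive, so

$$w_j'-w_j=\eta\,w_j\big(\partial_jW^+-\langle w,\nabla W^+\rangle\big)+o(\eta).$$

A first-order expansion of $W^+$ proves (a).

**(b)** We first prove a compactness fact. Let $v^k\to v\in\Delta$, and let $\nu_k$ be $\delta_k$-stable in $\mathcal G(v^k,t)$ with $\delta_k\to0$. We claim that every limit point of $(L(\nu_k),\bar\pi(\nu_k))$ is the vector of statistics of some $\mu\in\mathcal M(v,t)$.

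Pass to a weakly convergent subsequence $\nu_k\to\nu$. By (5) and joint continuity of $\Psi$, the limit $\nu$ is supported on $\mathcal M(v,t)$. On this compact convex set $Z$ is constant, so $\ell$ is constant and $\bar\pi$ is affine. The set of its statistics is thus compact and convex, and it contains the expectation under $\nu$. This proves the claim.

By (a), for small $\eta$ every update $w'$ computed from large-market equilibria lies in the region of single-valuedness and satisfies $W^+(w')\ge W^+(w)+3\eta V/4$. Fix such an $\eta$.

If no $\delta_0$ works, there is a sequence of violating triples of responses with $\delta_k\to0$. The update is continuous in $g$, being the unique maximizer in (7) on $\Delta_\kappa$. By the claim, along a subsequence the updated weights converge to one of the vectors $w'$ just described. By the claim and single-valuedness, the old and new welfare converge to $W^+(w)$ and $W^+(w')$. This contradicts the violation. Lemma 1(a), applied to the replica, gives the last assertion of (b).

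**(c)** Let $B$ be the definable set of $\theta$ for which, at some $v\in\Delta$, two equilibria have different vectors $\bar\pi$. Suppose that $B$ is not null. By (O1), (O4) and (O2), there is a nonempty open subset of $B$ on which both a witness $v(\theta)$ and the function

$$\varphi(\theta)=\max_\mu\sum_jv_j(\theta)\,\ell_j(\mu,\theta_j)$$

are $C^1$. Fix $\theta^0$ in this set, and let $\mu$ be any maximizer at $\theta^0$. The function $\theta\mapsto\sum_jv_j(\theta)\ell_j(\mu,\theta_j)$ touches $\varphi$ from below at $\theta^0$. So, at that point,

$$\partial_j\varphi=\sum_k(\partial_jv_k)\,\ell_k(\mu,\theta_k^0)+v_j\,\bar\pi_j(\mu).$$

All maximizers have the same $\ell$, and $v_j>0$. They therefore have the same $\bar\pi$, contrary to the choice of $v(\theta^0)$. ∎

## Appendix E. Proof of Theorem 3

Put $\alpha_j=a_j+\gamma_je^{-a_j/\beta}$. At both relevance levels, $\sigma_j=\alpha_j-\gamma_je^{-\sigma_j/\beta}$. Hence $\bar\pi_j=\alpha_j-\gamma_j/Z_j$ and

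$$W=\sum_jp_j\alpha_j-D,\qquad D=\sum_j\frac{p_j\gamma_j}{Z_j}.$$

Since $Z_j\ge e^{a_j/\beta}$ and $x/(1-e^{-x})\le1+x$ for $x>0$, we have $D\le1+\beta$.

Let $\mu^*$ minimize $D$ on $\mathcal P$, with values $D^*$ and $Z^*$. Define $w^*\in\Delta$ by $w_j^*=p_j\gamma_j/(D^*Z_j^*)$. The first-order condition at $\mu^*$ is

$$\sum_jw_j^*Z_j(\mu)/Z_j^*\le1\quad\text{for all }\mu\in\mathcal P.\tag{10}$$

Let $\nu$ be a $\delta$-stable response to $w$, and put $y_j=L_j(\nu)-\log Z_j^*$. By Jensen's inequality, (10) gives $\langle w^*,y\rangle\le0$, and stability gives $\sum_jw_je^{-y_j}\le e^\delta$.

Update (2) reads $w_j'=\sqrt{w_j^*w_je^{-y_j}}/M$, where $M$ is the normalizer. By Cauchy–Schwarz, $M\le e^{\delta/2}$. Therefore

$$\mathrm{KL}(w^*\|w')=\tfrac12\mathrm{KL}(w^*\|w)+\tfrac12\langle w^*,y\rangle+\log M\le\tfrac12\mathrm{KL}(w^*\|w)+\tfrac\delta2 .$$

From uniform initial weights, this gives $\mathrm{KL}(w^*\|w^T)\le2^{-T}\log m+\delta$.

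Finally, put $r_j=\mathbb E_{\nu^T}[Z_j^*/Z_j]\in[0,e^{1/\beta}]$. Stability gives $\langle w^T,r\rangle\le e^\delta$. Hence

$$\mathrm{OPT}-W(\nu^T)=D^*\big(\langle w^*,r\rangle-1\big)\le(1+\beta)\Big(e^\delta-1+\tfrac12e^{1/\beta}\|w^*-w^T\|_1\Big).$$

Pinsker's inequality completes the bound. Lemma 1(a) and (c) give the remaining assertions. ∎

## Appendix F. Proof of Theorem 4

We reduce from computing the independence number $\iota$ of a graph on $m$ vertices. The users are the vertices, with equal probabilities. Put $B=m^8$, and define $\beta$ and $c$ by $e^{1/\beta}=3B+1$ and $e^{c/\beta}=2B+1$.

The catalog has one item for each vertex, with relevance $1$ to that user. It also has one item for each edge, with relevance $c$ to both endpoints. All other relevances are $0$.

Since the catalog is common, a point of $\mathcal P$ acts as one distribution on items. Put $\lambda_j=w_j/Z_j>0$. Up to a common additive constant, vertex $v$ pays $3B\lambda_v$ and edge $uv$ pays $2B(\lambda_u+\lambda_v)$.

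*Upper bound.* Two adjacent vertices cannot both be best responses, because their edge would pay more. The vertex items used in any equilibrium thus form an independent set, and every user outside it has utility at most $c$. Hence

$$W^+(w)\le c+(1-c)\iota/m\quad\text{for all }w .$$

*Lower bound.* Let $I$ be a maximum independent set. For each $v\notin I$, choose an edge from $v$ to $I$. Give mass $1$ to each vertex item in $I$ and mass $m^{-4}$ to each chosen edge. The total mass is at most $m$. Normalize to obtain $\mu$.

Set $\lambda_j=2$ on $I$ and $\lambda_j=1$ elsewhere, and take $w_j\propto\lambda_jZ_j(\mu)$. Up to a common scale, every used item pays $6B$ and no item pays more. So $\mu\in\mathcal M(w,0)$.

A user in $I$ misses her vertex item with probability at most $(m+2m^5)/(3m^8)\le m^{-3}$. A user outside $I$ misses her chosen edge with probability at most $m/(2m^4)\le m^{-3}$. Therefore

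$$W^+(w)\ge c+(1-c)\iota/m-m^{-3}.$$

Since $1-c\ge\log(4/3)/\log(3m^8+1)$, consecutive values of $\iota$ change the optimum by $\Omega(1/(m\log m))$. For large $m$, an additive $m^{-2}$ approximation determines $\iota$. ∎
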